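# Reweighting and I.I.D. Sampling Can Be Polynomially Suboptimal for Simultaneous Moment Estimation Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

For one moment of a smooth function under covariate shift, it is minimax optimal to fit the function and then reweight the residuals. We determine how far this extends when all smooth moments must be estimated at once. For an $s$-smooth map $f:[0,1]^d\to\mathbb R^k$ with $k\le d$, and $\gamma$-smooth test functions, we find three rates up to logarithmic factors: those of the best reweighted estimator, the best estimator from i.i.d. source data, and the best estimator that chooses its covariates. Reweighting loses a power of the sample size exactly when $k<d<sk$ and $1<\gamma<1+k/2$, whatever its first stage. In this region we prove a lower bound with a new exponent and attain it with a new calibration step. In an explicit subregion, i.i.d. sampling itself loses a power of the sample size.

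## 1 Introduction

Suppose that noiseless labels $y_i=f(x_i)$ are observed at $n$ covariates drawn from a source distribution $\mathbb P^\circ$, while the population of interest follows a target distribution $\mathbb P^*$. Zhang, Liu, Wang and Teng (2025) estimate $\mathbb E_{\mathbb P^*}f^q(X)$ in two stages. They fit $\hat f$ on half of the data, and correct the plug-in value with likelihood-ratio weighted residuals from the other half. When $f$ has $s$ bounded derivatives, this gives the optimal rate $n^{-1/2-s/d}$. They ask whether optimality persists for more complex functionals.

Their motivation includes describing the shape of the response distribution, which no single moment determines. We therefore study the generalized moments
$$I_f(\phi):=\mathbb E_{X\sim\mathbb P^*}\,\phi(f(X)),$$
uniformly over test functions $\phi$ of smoothness $\gamma$, and ask:

*When is reweighting optimal for all smooth moments simultaneously, and how much can be gained when it is not?*

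The answer is governed by the region
$$k<d<sk,\qquad 1<\gamma<1+k/2, \tag{R}$$
where $k$ is the dimension of the response. For a scalar response it reads $s>d\ge2$ and $1<\gamma<3/2$.

<u>Contribution I</u>: **A minimax lower bound.** In (R), for every admissible source–target pair, no estimator has worst-case error of smaller order than
$$n^{-\min\left\{\frac{s\gamma}{d},\ \frac{(s+\gamma-1)(2s+d)}{d(2s+k)}\right\}},$$
up to logarithms. The second exponent arises because the unresolved part of $f$ acts as noise, although the labels are exact.

<u>Contribution II</u>: **A calibration that attains the bound, where reweighting cannot.** Our second stage smooths the weights in covariate space, with a separate bandwidth for each resolution of the test function. The reweighted estimator with its best first stage has the strictly slower rate $n^{-s/d-(\gamma-1)/k}$. Outside (R), reweighting is optimal.

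<u>Contribution III</u>: **The cost of i.i.d. sampling.** We find the optimal rate when the covariates can be chosen, and determine exactly when it is polynomially faster.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 treats i.i.d. data, Section 5 treats chosen covariates, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Two-stage estimation.** The rate $n^{-1/2-s/d}$ for randomized integration is due to Bakhvalov (1959), whose argument with hidden bumps we use. Blanchet et al. (2023) treat higher moments, and Zhang et al. (2025) add covariate shift. Krieg, Novak and Sonnleitner (2022) show that i.i.d. points are as good as optimal points for Sobolev integration and approximation, apart from one logarithmic loss. That equivalence fails polynomially in our problem.

**Response distributions.** Sagiv (2020) bounds the Wasserstein error of a plug-in surrogate by $n^{-s/d}$, which also bounds our loss for $\gamma\ge1$. Ditkowski, Fibich and Sagiv (2020) treat densities when the gradient of $f$ does not vanish. Giles, Nagapetyan and Ritter (2015) and Han et al. (2023) analyze multilevel and control variate estimators of distribution functions. These are guarantees for particular methods. We prove matching bounds over all estimators, with no condition on critical points.

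**Borrowed tools.** Heinrich and Sindambiwe (1999) solved randomized parametric integration, where one integrates over known fibres, by a multilevel method. Section 5 adapts their method, and the two terms of $\beta_{\rm des}$ below are analogues of their two regimes. Here the fibres are the unknown, possibly singular, level sets of $f$. We control them with the semialgebraic method behind Yomdin's (1983) quantitative Sard theorem. One of our hard instances is a finite version of Whitney's (1935) example. Wavelet bounds for losses of our type are standard (Liang, 2021).

## 3 Notation and Setup

**Notation.** Let $\Omega=[0,1]^d$ and $1\le k\le d$. We write $|\cdot|$ for the maximum norm of a vector, the volume of a set, or the order of a multi-index. Coordinates are written $x^{(i)}$, and $e_i$ are the unit vectors. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For dyadic $\lambda$, $\mathcal Q_\lambda$ is the partition of $\Omega$ into cubes of side $\lambda$.

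For $a>0$ and $j=\lceil a\rceil-1$, the $C^a$ norm is the largest of the sup norms of the derivatives of order at most $j$ and the $(a-j)$-Hölder constants of those of order $j$. Constants $c,C>0$ depend only on $s,\gamma,d,k,\underline b,\bar b,B$ and may change from line to line. The symbols $\lesssim,\gtrsim,\approx$ also hide powers of $\log n$, and $n$ is large and even.

**Problem Setup.** Fix known densities with
$$0<\underline b\le p^\circ\le\bar b,\qquad w:=p^*/p^\circ\le B .$$
Every result holds for each such pair. For $s,\gamma>0$, let $\mathcal F$ and $\Phi$ be the unit balls of $C^s(\Omega;\mathbb R^k)$ and $C^\gamma(\mathbb R^k)$. An estimator returns a number $\hat H(\phi)$ for each $\phi$, and its risk is
$$\sup_{f\in\mathcal F}\mathbb E\|\hat H-I_f\|,\qquad \|\hat H-I_f\|:=\sup_{\phi\in\Phi}|\hat H(\phi)-I_f(\phi)|.$$

We compare three optimal risks $R_n^{\rm des}\le R_n^{\rm iid}\le R_n^{\rm rw}$.

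- $R_n^{\rm des}$ allows $n$ evaluations of $f$, chosen sequentially and with randomization.
- $R_n^{\rm iid}$ allows any estimator based on $\mathcal S=\{(x_i,f(x_i))\}_{i\le n}$, with $x_i$ i.i.d. from $\mathbb P^\circ$.
- $R_n^{\rm rw}$ splits $\mathcal S$ into halves $\mathcal S_1,\mathcal S_2$, allows any $\hat f$ built from $\mathcal S_1$, and uses the estimator of Zhang et al.:
$$\hat H^{\rm rw}(\phi)=I_{\hat f}(\phi)+\frac2n\sum_{\mathcal S_2}w(x_i)\big[\phi(y_i)-\phi(\hat f(x_i))\big]. \tag{1}$$

**Definition 1 (Exponents).** For $\bullet\in\{\rm rw,iid,des\}$, put
$$a_\bullet=\begin{cases}\min\left\{\frac\gamma k,\ \frac12+\frac sd\left(\gamma-\frac k2\right),\ \frac12+\frac sd\right\},& sk\le d,\\[4pt] \min\left\{\frac{s\gamma}d,\ \beta_\bullet,\ \frac12+\frac sd\right\},& sk>d,\end{cases}$$
where
$$\beta_{\rm rw}=\frac sd+\frac{\gamma-1}k,\qquad \beta_{\rm iid}=\frac{(s+\gamma-1)(2s+d)}{d(2s+k)},$$
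$$\beta_{\rm des}=\min\left\{\frac{s+\gamma-1}k,\ \frac{s+\gamma-1+(d-k)/2}d\right\}.$$

The three exponents coincide outside (R), as checked in Appendix A.5. Note that $sk>d$ forces $s>1$.

## 4 Minimax lower bound and its attainability

### 4.1 Minimax lower bound

**Theorem 1 (Lower Bound for Simultaneous Moment Estimation).** For all $s,\gamma>0$ and $1\le k\le d$,
$$R_n^{\rm iid}\gtrsim n^{-a_{\rm iid}}.$$

For integer $s$, $\mathcal F$ lies in a fixed ball of every Sobolev space $\mathcal W^{s,p}$, so the bound also applies to those classes. In (R), two mechanisms determine the rate.

**Flat functions:** A smooth function can be nearly constant on about $n$ cells and take a different value on each. A test function then sees the unobserved cells separately, and their errors do not average out. This gives $s\gamma/d$.

**Sloped functions:** Near $x\mapsto(x^{(1)},\dots,x^{(k)})$, a test function sees thin tubes, each containing many observations. A perturbation along one tube can still be hidden by larger fluctuations at the scale of the sample spacing. This gives $\beta_{\rm iid}$.

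### 4.2 Attainability

**Theorem 2 (Matching Upper Bound).** For all $s,\gamma>0$ and $1\le k\le d$,
$$R_n^{\rm iid}\lesssim n^{-a_{\rm iid}}.$$
The bound is attained by (5) below in (R), and by (1) outside (R).

**Construction Procedure.** We use compactly supported $C^{\lceil\gamma\rceil}$ wavelets (Meyer, 1992). Every $\phi\in\Phi$ has a uniformly convergent expansion
$$\phi=\sum_{\ell\text{ dyadic}}\ \sum_{y\in\ell\mathbb Z^k}c_{\ell,y}(\phi)\,\psi_{\ell,y},\qquad \psi_{\ell,y}=\psi\Big(\frac{\cdot-y}{\ell}\Big),\qquad |c_{\ell,y}(\phi)|\le C\ell^\gamma. \tag{2}$$
We suppress the sum over the finitely many generators $\psi$, which include the scaling function when $\ell=1$.

Let $\nu=\lceil\gamma\rceil-1$. Let $\Pi_\lambda$ be the orthogonal projection in $L^2(\Omega,dx)$ onto piecewise polynomials of degree at most $\nu\lceil s\rceil$ on $\mathcal Q_\lambda$, and let $\Pi_0$ be the identity.

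**Algorithm 1 (Calibration with resolution-dependent smoothing).**

1. *Fit.* Let $h$ be the smallest dyadic number with $h^d\ge C_0\log n/n$, for a large constant $C_0$. On each cube of $\mathcal Q_h$, let $\hat f$ be a polynomial of degree less than $s$ that minimizes the largest residual on $\mathcal S_1$.

2. *Choose bandwidths.* Put $\theta=(d-k)/(2s+k)$ and $\ell_*=h^{1+\theta}$. For $\ell>\ell_*$, take $\lambda(\ell)=0$. For $h^s\le\ell\le\ell_*$, find $\rho\in[h,1]$ with
$$\ell=h(h/\rho)^\theta\rho^{s-1}, \tag{3}$$
and let $\lambda(\ell)$ be $h(h/\rho)^\theta$ rounded down to a dyadic number.

3. *Calibrate.* With $u=\hat f$, $g=f-\hat f$ and $\lambda=\lambda(\ell)$, compute
$$\hat\Delta_{\ell,y}=\sum_{1\le|\alpha|\le\nu}\frac{2}{\alpha!\,n}\sum_{\mathcal S_2}\frac{g(x_i)^\alpha}{p^\circ(x_i)}\,\Pi_\lambda\big[p^*\cdot(\partial^\alpha\psi_{\ell,y})\circ u\big](x_i). \tag{4}$$

4. *Output*
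$$\hat H(\phi)=I_{\hat f}(\phi)+\sum_{\ell\ge h^s}\sum_y c_{\ell,y}(\phi)\,\hat\Delta_{\ell,y}. \tag{5}$$

In (R) we have $d-k<(s-1)k$, so $0<\theta<s-1$ and (3) has a unique solution. When $\lambda=0$, (4) is a Taylor expansion of ordinary reweighting. As the resolution $\ell$ becomes finer, the bandwidth $\lambda(\ell)$ becomes *coarser*.

### 4.3 The limit of reweighting

**Theorem 3 (Exact Exponent of Reweighting).** For all $s,\gamma>0$ and $1\le k\le d$,
$$R_n^{\rm rw}\approx n^{-a_{\rm rw}}.$$

The lower bound holds for every first stage. In (R), better function estimation therefore cannot make (1) optimal. The calibration has to change.

## 5 Optimal Rate for Chosen Covariates

The fluctuations that hide a tube can be removed by comparing nearby labels. An i.i.d. sample has too few close pairs for this, but a chosen design can supply them.

**Theorem 4 (Exact Exponent for Chosen Covariates).** For all $s,\gamma>0$ and $1\le k\le d$,
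$$R_n^{\rm des}\approx n^{-a_{\rm des}}.$$
A nonadaptive randomized design attains the rate.

**Corollary 1 (Exact Separation Regions).** We have $a_{\rm rw}<a_{\rm iid}$ if and only if (R) holds. We have $a_{\rm iid}<a_{\rm des}$ if and only if $k<d<sk$ and
$$1+\frac{s(d-k)}{s(2s+k)-(2s+d)}<\gamma<1+\frac k2 .$$
This interval is nonempty whenever $k<d<sk$.

For example, $k=1$, $d=2$, $s=4$ and $\gamma=5/4$ give the following exponents.

| Reweighting | Best i.i.d. estimator | Best design | One fixed moment |
|---|---|---|---|
| $9/4$ | $85/36$ | $19/8$ | $5/2$ |

## 6 Conclusion

The single-moment rate extends to all of $\Phi$, up to logarithms, exactly when $\gamma\ge1+k/2$. Below this threshold reweighting remains optimal outside (R). Inside (R), smoothing the weights gains a power of $n$, and Theorem 1 shows that no further power can be gained from i.i.d. data.

We have not determined the logarithmic factors or the sharp dependence on $B$. The upper bounds assume known densities and Hölder smoothness, and we do not claim them for $\mathcal W^{s,p}$ with finite $p$.

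## A Appendix

### A.1 Proof of Theorem 1

**Proof Sketch.** Cases I–III hide bumps in unvisited cells and prove $R_n^{\rm des}\gtrsim n^{-a_{\rm des}}$. This settles the theorem outside (R). Case IV uses the independence of the covariates and supplies the remaining exponent $\beta_{\rm iid}$ in (R).

Call a finite family $(\phi_j)$ *admissible* if every sum $\sum_j\pm\phi_j$ lies in $\Phi$. Given a prior on $\mathcal F$, let $f,f'$ be conditionally independent draws from the posterior. By the triangle inequality, every estimator has risk at least
$$\tfrac12\mathbb E\|I_f-I_{f'}\|\ge\tfrac12\sum_j\mathbb E|I_f(\phi_j)-I_{f'}(\phi_j)|. \tag{6}$$
Membership in $\mathcal F$ and admissibility will always follow from scaling: if $r\le1$ and $\|\partial^\alpha u\|_\infty\le Ar^{-|\alpha|}$ for $|\alpha|\le\lceil a\rceil$, then $\|u\|_{C^a}\le CAr^{-a}$.

Put $\eta=1/(4B\bar b)$. Fix $K\in C_c^\infty((0,1))$ with $0\le K\le1$ and $|\{K=1\}|\ge1-\eta/d$. For a cube $Q$, let $K_Q$ be the $d$-fold product of $K$ rescaled to $Q$. A *tube* of width $\lambda$ is a set $T=(t_T+[0,\lambda)^k)\times[0,1]^{d-k}\subset\Omega$ with $t_T\in\lambda\mathbb Z^k$. Let $K_T$ be the corresponding $k$-fold product.

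The *core* of a cube or tube is the set where its bump equals one. Since $p^*\le B\bar b$, any set of volume at least $1-2\eta$ has target mass at least $1/2$.

**Lemma 1 (Hidden bumps).** Consider disjoint cells $Q$, cubes or tubes, each of volume at most $\eta/n$, whose cores have total volume at least $1-2\eta$. Suppose that
$$f_\sigma=f_0+r\sum_Q\sigma_QK_Qe_1\in\mathcal F\quad\text{for all }\sigma_Q\in\{0,1\}.$$
Split the cells into groups of size at most $m$, and let $(\phi_j)$ be admissible with one function per group. Suppose that, for $Q$ in group $j$, switching $\sigma_Q$ changes $I_{f_\sigma}(\phi_j)$ by at least $A\,\mathbb P^*(\text{core of }Q)$. Then $R_n^{\rm des}\ge cA/\sqrt m$.

*Proof.* Take independent fair bits, and reveal $\sigma_Q$ whenever $Q$ is visited. Given this information, the other bits remain independent and fair. The visited cells have target mass at most $1/4$, so the unvisited cores have mass at least $1/4$.

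Each $I_{f_\sigma}(\phi_j)$ is affine in $\sigma$, because the cells are disjoint. By Khintchine's inequality and Cauchy–Schwarz, the $j$th term of (6) is conditionally at least $cAm^{-1/2}$ times the mass of the unvisited cores in group $j$. Sum over $j$. ∎

Unless stated otherwise, $h$ in this proof is the largest dyadic number with $h^d\le\eta/n$.

**(Case I) One moment.** Take $f_0=0$, the cells $\mathcal Q_h$ as a single group, $r=ch^s$, and $\phi(y)=cy^{(1)}$ on $[-1,1]^k$. Lemma 1 gives $cn^{-1/2-s/d}$.

**(Case II) Flat functions.** Let $N=2^{dL}\le n$ with $L\ge1$, and let $\delta$ be the largest dyadic number at most $\eta/(2dL)$. For $l\le L$, mollify the $l$th binary digit function at radius $\delta2^{-l}$ to obtain $\chi_l$. With $j=d(L-l)+i-1$, define
$$f_0(x)=\tau\sum_{l=1}^L\sum_{i=1}^d2^{\lfloor j/k\rfloor}\chi_l(x^{(i)})\,e_{1+(j\bmod k)}.$$
Its $C^s$ norm is at most $C\tau L^s\sum_l2^{d(L-l)/k+ls}$. This is at most $1/2$ for
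$$\tau=cL^{-s-1}\min\{N^{-1/k},N^{-s/d}\}.$$
The mollified zones have volume at most $2dL\delta\le\eta$. Outside them, $f_0$ is constant on each of the $N$ cubes of $\mathcal Q_{2^{-L}}$, and its $N$ values are distinct points of $\tau\mathbb Z^k$.

Replace $h$ by $\min\{h,\delta2^{-L}\}$, which is still $\approx n^{-1/d}$. Use the cubes of $\mathcal Q_h$ outside the mollified zones, grouped by the value $y$ of $f_0$. Then $m\le h^{-d}/N$. Take $r=c\min\{\tau,h^s\}$ and
$$\phi_y=cr^\gamma\zeta((\cdot-y)/r),$$
where $\zeta\ge0$ is smooth, is supported within distance $1/2$ of $e_1$, and has $\zeta(e_1)=1$. These functions have disjoint supports, and Lemma 1 gives
$$R_n^{\rm des}\gtrsim\min\{N^{-1/k},n^{-s/d}\}^\gamma\sqrt{N/n}.$$

Taking $N$ of order $n$ gives $n^{-s\gamma/d}$ when $sk>d$, and $n^{-\gamma/k}$ when $sk\le d$. In the latter case, $N$ of order $n^{sk/d}$ also gives $n^{-1/2-(s/d)(\gamma-k/2)}$.

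**(Case III) Sloped functions.** Let $sk>d$ and $f_0(x)=\frac14(x^{(1)},\dots,x^{(k)})$. Choose $\zeta\in C_c^\infty((0,1)^k)$ with $\zeta(v)=v^{(1)}$ near $(\operatorname{supp}K)^k$. For the tubes of width $\lambda$, the functions
$$\phi_T(y)=c\lambda^\gamma\zeta((4y-t_T)/\lambda)$$
are admissible. There is $c_0>0$ such that, on the ball of radius $c_0\lambda$ about $f_0(x)$:

- $\phi_T$ vanishes if $x\notin T$;
- $\phi_T$ is affine, with slope $4c\lambda^{\gamma-1}$ along $e_1$, if $K_T(x)\ne0$.

First take $\lambda=h$, $r=ch^s$, and the cells $\mathcal Q_h$ grouped by tube. Then $m=h^{k-d}$, and Lemma 1 gives $ch^{s+\gamma-1+(d-k)/2}$.

Next take the tubes themselves as cells, with $\lambda$ the largest dyadic number satisfying $\lambda^k\le\eta/n$, $r=c\lambda^s$ and $m=1$. This gives $c\lambda^{s+\gamma-1}$.

Together, Cases I–III prove
$$R_n^{\rm des}\gtrsim n^{-a_{\rm des}}. \tag{7}$$

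**(Case IV) Masked tubes.** Assume (R), so $d\ge2$. Let $h$ and then $\lambda$ be the largest dyadic numbers with
$$h^d\le\frac1{n\log n},\qquad n\lambda^{2s+k}\le c_1h^{2s},$$
where $c_1$ is a small constant. Then $\lambda\approx h^{1+\theta}$. Since $0<\theta<s-1$, both $\lambda/h$ and $h^s/\lambda$ tend to zero.

For $x\in Q\in\mathcal Q_h$, let $z\in[-\frac12,\frac12]^d$ be its centred and rescaled position in $Q$. With $f_0$ and $\phi_T$ from Case III, take the prior
$$f(x)=f_0(x)+ce_1\sum_QK_Q(x)\Big[\lambda^s\sum_T\sigma_TK_T(x)+h^s\sum_{\alpha\in\mathbb N_0^d}\xi_{Q,\alpha}z^\alpha\Big].$$
The $\sigma_T$ are fair bits, the $\xi_{Q,\alpha}$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and all are independent. Each derivative of the power series is uniformly bounded for $|z|\le\frac12$. Hence $f\in\mathcal F$, and $\|f-f_0\|_\infty\le c_0\lambda$ for large $n$.

*Separation.* The two properties of $\phi_T$ give
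$$I_f(\phi_T)=A_T\sigma_T+Z_T(\xi),\qquad A_T\ge0,\qquad\sum_TA_T\ge c\lambda^{s+\gamma-1}.$$
The last bound holds because the union of the cube cores meets the union of the tube cores in volume at least $1-2\eta$.

The variable $Z_T$ is a sum of independent contributions from the $h^{k-d}$ cubes meeting $T$. Each lies within $C\lambda^{\gamma-1}h^s\lambda^kh^{d-k}$ of a constant. Summing over the $\lambda^{-k}$ tubes, and using the choice of $\lambda$,
$$\sum_T\sqrt{\operatorname{Var}Z_T}\le C\lambda^{\gamma-1}h^{s+(d-k)/2}\le C\lambda^{s+\gamma-1}(\lambda/h)^{k/2}=o(\lambda^{s+\gamma-1}). \tag{8}$$

*Indistinguishability.* Fix $T$, and condition on the covariates and on the other bits. For $x_i\in Q$, define the Lagrange polynomial
$$L_i(z)=\prod_{j\ne i:\,x_j\in Q}\frac{z^{(l)}-z_j^{(l)}}{z_i^{(l)}-z_j^{(l)}},$$
where $l=l(i,j)$ is a coordinate in which $z_i$ and $z_j$ differ most. The $\ell^1$ norm of coefficients is submultiplicative, so that of $L_i$ is at most $\prod_j\frac{3h}{2|x_i-x_j|}$. Put
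$$V_Q=(\lambda/h)^s\sum_{x_i\in Q}K_T(x_i)L_i .$$
Changing $\sigma_T$ from 0 to 1 has the same effect on all labels as adding the coefficients of $V_Q$ to $\xi_Q$, for every $Q$.

The square root of the density of $\xi_{Q,\alpha}$ has a weak derivative of $L^2$ norm $\pi/2$. A shift by $t$ therefore has squared Hellinger distance at most $\pi^2t^2/4$. Squared Hellinger distance is subadditive over products and dominates squared total variation. So the two conditional laws of the labels satisfy
$$\mathrm{TV}^2\le\frac{\pi^2}4\sum_Q\|\text{coefficients of }V_Q\|_{\ell^2}^2.$$

Let $\mathcal E$ be the event that all covariates are at least $n^{-2}$ apart. Its complement has probability at most $Cn^{2-2d}\to0$. If $Q$ contains $n_Q\geq1$ points, apply Cauchy–Schwarz to $V_Q$ and use $n_Q\le2^{n_Q-1}$. On $\mathcal E$ this gives
$$\mathrm{TV}^2\le C(\lambda/h)^{2s}\sum_i\mathbf 1\{x_i\in T\}\prod_{j\ne i}G(x_i-x_j),$$
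where
$$G(v)=1+\frac{5h^2}{|v|^2}\mathbf 1\{n^{-2}\le|v|\le h\}.$$
Since $d\ge2$, we have $\mathbb E\,G(x-x_j)\le1+Ch^d\log n\le1+C/n$ for every $x$. Independence of the covariates yields
$$\mathbb E[\mathrm{TV}^2\mathbf 1_{\mathcal E}]\le C(\lambda/h)^{2s}n\lambda^k\le Cc_1,$$
with $C$ independent of $c_1$.

Choose $c_1$ so that $\mathbb E\,\mathrm{TV}\le1/2$ for large $n$. The Bayes error for $\sigma_T$ is then at least $1/4$. If $\pi_T$ is the posterior probability of $\sigma_T=1$, two posterior draws disagree with probability
$$\mathbb E[2\pi_T(1-\pi_T)]\ge\mathbb E\min\{\pi_T,1-\pi_T\}\ge1/4.$$
By (6) and (8),
$$R_n^{\rm iid}\ge\tfrac18\sum_TA_T-\sum_T\sqrt{\operatorname{Var}Z_T}\ge c\lambda^{s+\gamma-1}\approx n^{-\beta_{\rm iid}}.$$
With Cases I and II, this proves the theorem in (R). ∎

### A.2 Proof of Theorem 2

Outside (R), the claim follows from the upper bound in Theorem 3. The main step in (R) is to bound the variance of the smoothed weights.

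A set has *bounded complexity* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. We use two standard facts, with constants independent of the coefficients.

- **(S1)** A set $G$ of bounded complexity and dimension at most $j$, contained in a cube of side $r$, has Hausdorff measure $\mathcal H^j(G)\le Cr^j$ (Yomdin and Comte, 2004, Chapter 5).
- **(S2)** If $G$ has bounded complexity and $F$ is a polynomial map of bounded degree, then $F$ maps some $G'\subset G$ of bounded complexity bijectively onto $F(G)$, and $\dim G'=\dim F(G)$. This is definable choice, with the coefficients as parameters (van den Dries, 1998, Chapters 4 and 6).

**Lemma 2 (Level sets at a fixed bandwidth).** Let $s>1$ and $f\in\mathcal F$. Let $\lambda,\ell$ be dyadic, and suppose $\lambda\le\rho\le1$ and $\lambda\rho^{s-1}\le\ell$. For a fixed constant $A$ and $y\in\ell\mathbb Z^k$, put $E_y=\{x:|f(x)-y|\le A\ell\}$. Then
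$$\sum_y\Big(\sum_{Q\in\mathcal Q_\lambda}\frac{|Q\cap E_y|^2}{|Q|}\Big)^{1/2}\le C\big(\lambda^{-k}\rho^{k-d}\log(2/\rho)\big)^{1/2}.$$

*Proof.* Rounding down, we may assume $\rho$ is dyadic. Put $\kappa=\ell/\lambda\ge\rho^{s-1}$. On a cube $U\in\mathcal Q_\rho$, let $P$ be a Taylor polynomial of $f$ of degree $\lceil s\rceil-1$. Then $|f-P|\le C\kappa\rho$ on $U$, and $f-P$ is $C\kappa$-Lipschitz there.

The map $F(x,v)=P(x)/\kappa+v$ on $U\times\mathbb R^k$ has Jacobian
$$J(x)=\det\big(I+\kappa^{-2}P'(x)P'(x)^\top\big)^{1/2}\in[1,C\rho^{-(s-1)k}].$$
Split $U$ into the $O(\log(2/\rho))$ sets $U_t=\{t\le J<2t\}$, for $t=1,2,4,\dots$. We show that a large $t$ allows more level sets, but makes each proportionally thinner.

*At most $Ct(\rho/\lambda)^k$ of the sets $E_y$ meet $U_t$.* Let $G=U_t\times[-C\rho,C\rho]^k$, and take $G'$ from (S2). The Jacobian of $F$ along any $k$-plane is at most $J$. The area formula and (S1) give
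$$|F(G)|\le2t\,\mathcal H^k(G')\le Ct\rho^k.$$
If $E_y$ meets $U_t$, then $F(G)$ contains the cube $(y+[0,\ell)^k)/\kappa$, because $\ell\le\kappa\rho$. These cubes are disjoint and have volume $\lambda^k$, which proves the count.

*Each $Q\in\mathcal Q_\lambda$ satisfies $|Q\cap E_y\cap U_t|\le C|Q|/t$.* We may assume $Q\subset U$. On $Q\cap E_y$, the map $P/\kappa$ varies by at most $C\lambda$. Thus $F$ sends $(Q\cap E_y\cap U_t)\times[0,\lambda]^k$ into a set of volume at most $C\lambda^k$. Each fibre of $F$ is a $d$-dimensional polynomial graph. By (S1), its part in $Q\times[0,\lambda]^k$ has measure at most $C\lambda^d$. The coarea formula gives
$$t\lambda^k|Q\cap E_y\cap U_t|\le C\lambda^{k+d}.$$

The sets $E_y$ have bounded overlap. The two bounds and Cauchy–Schwarz therefore give
$$\sum_y\Big(\sum_Q\frac{|Q\cap E_y\cap U_t|^2}{|Q|}\Big)^{1/2}\le C\sum_y\Big(\frac{|E_y\cap U_t|}t\Big)^{1/2}\le C\big((\rho/\lambda)^k|U_t|\big)^{1/2}.$$
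There are $O(\rho^{-d}\log(2/\rho))$ pairs $(U,t)$, and the volumes $|U_t|$ sum to one. The triangle inequality and Cauchy–Schwarz complete the proof. ∎

**Lemma 3 (Error at one resolution).** Assume (R). Let $u,v$ be fixed functions within $C\epsilon$ of $f\in\mathcal F$ in sup norm, and put
$$g=v-u,\qquad \Delta_{\ell,y}=I_v(\psi_{\ell,y})-I_u(\psi_{\ell,y}).$$
Then
$$\sum_y|\Delta_{\ell,y}|\le C\min\{1,\epsilon/\ell\}. \tag{9}$$
If also $\epsilon\le\ell$ and $\|g^\alpha-\Pi_\lambda g^\alpha\|_\infty\le\delta\epsilon^{|\alpha|}$ for $1\le|\alpha|\le\nu$, then the estimator (4) satisfies
$$\ell^\gamma\,\mathbb E\sum_y|\hat\Delta_{\ell,y}-\Delta_{\ell,y}|\le C\epsilon^\gamma+C\ell^{\gamma-1}\epsilon\big(\delta+\sqrt{W/n}\big). \tag{10}$$
One may always take $W=\ell^{-k}$. For $\rho$ as in Lemma 2, one may take $W=\lambda^{-k}\rho^{k-d}\log(2/\rho)$.

*Proof.* The wavelets at resolution $\ell$ have bounded overlap, and $|\partial^\alpha\psi_{\ell,y}|\le C\ell^{-|\alpha|}$. This gives (9). It also shows that the remainders of the order-$\nu$ Taylor expansions of $\psi_{\ell,y}(u+g)$ sum to at most $C(\epsilon/\ell)^{\nu+1}\le C(\epsilon/\ell)^\gamma$.

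Fix $\alpha$ and put $F_y=p^*\cdot(\partial^\alpha\psi_{\ell,y})\circ u$. This function is bounded by $C\ell^{-|\alpha|}$ and vanishes outside $E_y$, for a suitable $A$. Since $\Pi_\lambda$ is self-adjoint, the corresponding average in (4) has mean $\int F_y\,\Pi_\lambda g^\alpha$. Its bias for $\int F_yg^\alpha$, summed over $y$, is at most $C\delta(\epsilon/\ell)^{|\alpha|}$.

Its standard deviation is at most $C\epsilon^{|\alpha|}n^{-1/2}\|\Pi_\lambda F_y\|_2$. At most $C\ell^{-k}$ sets $E_y$ are nonempty, so
$$\sum_y\|\Pi_\lambda F_y\|_2\le C\ell^{-|\alpha|}\sum_y|E_y|^{1/2}\le C\ell^{-|\alpha|-k/2}.$$
For $\lambda>0$, the kernel of $\Pi_\lambda$ on $Q$ is bounded by $C/|Q|$. Hence also
$$\|\Pi_\lambda F_y\|_2^2\le C\ell^{-2|\alpha|}\sum_Q\frac{|Q\cap E_y|^2}{|Q|},$$
and Lemma 2 applies. Finally, $(\epsilon/\ell)^{|\alpha|}\le\epsilon/\ell$. ∎

**First stage.** This step holds for all $s>0$. Divide each $Q\in\mathcal Q_h$ into $M^d$ equal subcubes. Suppose that every subcube contains a point of $\mathcal S_1$. For a large constant $M$, Markov's polynomial inequality gives $\sup_Q|P|\le2\max_{x_i\in Q}|P(x_i)|$ for all polynomials of degree less than $s$. Apply this to the difference between $\hat f$ and a Taylor polynomial of $f$ to get
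$$\|\hat f-f\|_\infty\le Ch^s. \tag{11}$$
For $C_0$ large, some subcube is empty with probability at most $n^{-1-s}$. On this observable event we output zero in (5), or use $\hat f=0$ in (1). The loss is then bounded, so the event is negligible.

**Second stage.** Condition on $\mathcal S_1$, and apply Lemma 3 with $u=\hat f$, $v=f$ and $\epsilon=h^s$. On a dyadic cube of side $\lambda\le h$, the function $\hat f$ is a polynomial. So $g$ is within $C\lambda^s$ of a polynomial of degree less than $s$, and $g^\alpha$ is within $C\epsilon^{|\alpha|-1}\lambda^s$ of a polynomial of degree at most $\nu\lceil s\rceil$. Since $\Pi_\lambda$ is bounded in sup norm, we can take $\delta=C(\lambda/h)^s$.

By (2), it remains to add up the errors over resolutions.

**(Case I) $\ell<h^s$.** These terms are omitted from (5). By (9), they contribute at most $Ch^{s\gamma}$ in total.

**(Case II) $h^s\le\ell\le\ell_*$.** Before rounding, the bandwidth satisfies
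$$(\lambda/h)^{2s}=h^d\lambda^{-k}\rho^{k-d}.$$
Thus $\sqrt{W/n}\lesssim(\lambda/h)^s$, and (10) is $\lesssim h^{s\gamma}+\ell^{\gamma-1}\lambda^s$. Up to rounding, the last term is a power function of $\rho$, so it is largest at an endpoint. At $\rho=h$ it equals $h^{s\gamma}$, and at $\rho=1$ it equals $\ell_*^{s+\gamma-1}$.

**(Case III) $\ell>\ell_*$.** Here $\delta=0$ and $W=\ell^{-k}$. Since $\gamma<1+k/2$, the second term of (10) is at most
$$C\ell_*^{\gamma-1-k/2}h^{s+d/2}=C\ell_*^{s+\gamma-1}.$$

Cases II and III contain $O(\log n)$ resolutions. The risk is therefore $\lesssim h^{s\gamma}+\ell_*^{s+\gamma-1}\lesssim n^{-a_{\rm iid}}$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Use the first stage (11), and put $\epsilon=h^s$. At resolution $\ell$, at most $C\ell^{-k}$ of the functions $w\,[\psi_{\ell,y}(f)-\psi_{\ell,y}(\hat f)]$ are nonzero. Their absolute values sum pointwise to at most $C\min\{1,\epsilon/\ell\}$.

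The estimator (1) is unbiased. Bounding its fluctuations by either first or second moments, and using (2), its expected loss is at most
$$C\sum_\ell\ell^\gamma\min\{1,\epsilon/\ell\}\min\{1,(n\ell^k)^{-1/2}\}.$$
The summand is a piecewise power of $\ell$, and it decays geometrically below both breakpoints. Up to a logarithm, the sum is bounded by its values at $\ell=1$, $\epsilon$ and $n^{-1/k}$. These are the three terms defining $a_{\rm rw}$.

**Lower bound.** Outside (R), use Theorem 1. In (R), use the first prior of Case III in A.1:
$$f=f_0+ch^s\sum_Q\sigma_QK_Qe_1,$$
with $h$ of order $n^{-1/d}$. Its first coordinate has $\partial_1f^{(1)}\ge1/8$, and its other coordinates are $x^{(i)}/4$. For $\ell=cn^{-1/k}$, the sets $D_y=f^{-1}(y+[0,\ell)^k)$, with $y\in\ell\mathbb Z^k$, therefore satisfy $\mathbb P^\circ(D_y)\le1/n$.

Choose a smooth compactly supported $\zeta_0$ equal to one on $[0,1]^k$, and put $\zeta_j(v)=v^{(j)}\zeta_0(v)$. For $v\in[0,1]^k$ and any $v'$,
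$$\sum_{j=0}^k|\zeta_j(v')-\zeta_j(v)|\ge\tfrac12\min\{1,|v'-v|\}. \tag{12}$$
This is immediate if $\zeta_0(v')\le1/2$. Otherwise it follows from
$$\zeta_j(v')-\zeta_j(v)-v^{(j)}[\zeta_0(v')-\zeta_0(v)]=(v'-v)^{(j)}\zeta_0(v').$$

Condition on $f$ and $\hat f$. The functions $\phi_{y,j}=c\ell^\gamma\zeta_j((\cdot-y)/\ell)$, for $D_y\ne\emptyset$, are admissible. Put
$$Y_{y,j}=w\,[\phi_{y,j}(f)-\phi_{y,j}(\hat f)],\qquad \Gamma=\ell^\gamma w\min\{1,|f-\hat f|/\ell\}.$$
Bounded overlap and (12) give, pointwise,
$$\sum_{y,j}|Y_{y,j}|\le C\Gamma,\qquad\sum_{y,j}|Y_{y,j}|\mathbf 1_{D_y}\ge c\Gamma.$$

For $Y=Y_{y,j}$, write $\bar Y=Y-\mathbb EY$, with expectations under $\mathbb P^\circ$. Apply the Marcinkiewicz–Zygmund inequality, and keep only the event that exactly one point of $\mathcal S_2$ lies in $D_y$. This gives
$$\mathbb E\Big|\frac2n\sum_{\mathcal S_2}\bar Y(x_i)\Big|\ge\frac cn\,\mathbb E\Big(\sum_{\mathcal S_2}\bar Y(x_i)^2\Big)^{1/2}\ge c\,\mathbb E[|\bar Y|\mathbf 1_{D_y}]\ge c\Big(\mathbb E[|Y|\mathbf 1_{D_y}]-\frac{\mathbb E|Y|}n\Big).$$
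The estimator (1) is linear in $\phi$, so its expected loss is at least the sum of these terms. For large $n$, this sum is at least
$$c\,\mathbb E\Gamma=c\ell^\gamma\int\min\{1,|f-\hat f|/\ell\}\,d\mathbb P^*.$$

The cores of cubes missed by $\mathcal S_1$ have target mass at least $1/4$. At each point of such a core, $|f-\hat f|\ge ch^s$ with conditional probability at least $1/2$, whatever $\hat f$ is. Since $sk>d$, we have $h^s\le\ell$ for large $n$. The risk is thus at least $c\ell^{\gamma-1}h^s\ge cn^{-\beta_{\rm rw}}$. ∎

### A.4 Proof of Theorem 4

The lower bound is (7). Outside (R), Theorem 3 gives the upper bound, so assume (R).

**Design.** Let $f_\lambda$ interpolate $f$ on each cube of $\mathcal Q_\lambda$ by a polynomial of degree less than $s$, using a fixed unisolvent pattern of nodes. Then $\|f-f_\lambda\|_\infty\le C\lambda^s$. Let $h$ be the largest dyadic number at most $n^{-1/d}$, and compute $f_h$ from $O(n)$ evaluations.

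We estimate the increments $I_{f_\lambda}-I_{f_{2\lambda}}$ for dyadic $\lambda\in[1/n,h/2]$. The omitted remainder is $O(n^{-s})$, which suffices because $s\ge\frac12+\frac sd$.

Draw $n/2$ points from $\mathbb P^\circ$. Apply Lemma 3 with $u=f_{2\lambda}$, $v=f_\lambda$, $\epsilon=\lambda^s$ and bandwidth $\lambda$. Now $g^\alpha$ lies in the range of $\Pi_\lambda$, so $\delta=0$. Formula (4) needs $u$ and $v$ only on the cubes containing the drawn points. The design is therefore nonadaptive and uses $O(n\log n)$ evaluations.

**Error.** Resolutions $\ell<\lambda^s$ are omitted, at total cost $C\lambda^{s\gamma}$. For the others, put $W=\ell^{-k}$ if $\ell\ge\lambda$. If $\ell<\lambda$, write $\ell=\lambda\rho^{s-1}$ and put $W=\lambda^{-k}\rho^{k-d}$. Use (4) when $W\le n$, and the estimate zero when $W>n$. By (9) and (10), each pair $(\lambda,\ell)$ contributes
$$\lesssim h^{s\gamma}+e,\qquad e:=\ell^{\gamma-1}\lambda^s\min\{1,\sqrt{W/n}\}.$$

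**(Case I) $\ell\le\lambda$.** Here
$$e=\lambda^{s+\gamma-1}\rho^{(s-1)(\gamma-1)}\min\{1,\sqrt{W/n}\}.$$
If $W>n$, move $(\lambda,\rho)$ towards $(n^{-1/d},1)$ until $W=n$. This increases $e$. So it suffices to consider the set $\{W\le n,\ \lambda\le n^{-1/d},\ \rho\le1\}$. In logarithmic coordinates this set is a triangle, and $\log e$ is affine on it. Its vertices are
$$(n^{-1/d},n^{-1/d}),\qquad(n^{-1/d},1),\qquad(n^{-1/k},1).$$
The values of $e$ there are $n^{-s\gamma/d}$, $n^{-(s+\gamma-1+(d-k)/2)/d}$ and $n^{-(s+\gamma-1)/k}$. Each is at most $n^{-a_{\rm des}}$.

**(Case II) $\ell\ge\lambda$.** Since $1<\gamma<1+k/2$, the largest value of $e$ occurs at $\ell=\max\{\lambda,n^{-1/k}\}$. It is either covered by Case I or at most $n^{-(s+\gamma-1)/k}$.

There are $O(\log^2n)$ pairs $(\lambda,\ell)$. Replacing $n$ by $cn/\log n$ meets the evaluation budget and changes only logarithmic factors. ∎

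### A.5 Proof of Corollary 1

This argument uses only Definition 1. If $sk\le d$, the exponents agree by definition, so let $sk>d$. They also agree in each of the following cases.

- If $k=d$, every $\beta_\bullet$ equals $(s+\gamma-1)/d$.
- If $\gamma\le1$, then $\beta_{\rm rw}-s\gamma/d=(1-\gamma)(s/d-1/k)\ge0$. Also $\beta_{\rm iid}$ and $\beta_{\rm des}$ are at least $(s+\gamma-1)/d\ge s\gamma/d$.
- If $\gamma\ge1+k/2$, every $\beta_\bullet$ is at least $\frac12+\frac sd$.

Now assume (R). Both $\beta_{\rm rw}$ and $\beta_{\rm iid}$ are increasing and affine in $\gamma$, and both equal $\frac12+\frac sd$ at $\gamma=1+k/2$. The first has the larger slope, since $k<d$. Hence
$$\beta_{\rm rw}<\beta_{\rm iid}<\tfrac12+\tfrac sd.$$
Also $\beta_{\rm rw}<s\gamma/d$, so $a_{\rm rw}<a_{\rm iid}$.

The inequalities $k<d$ and $\gamma<1+k/2$ show, respectively, that $\beta_{\rm iid}$ is below the first and the second term of $\beta_{\rm des}$. Thus $a_{\rm iid}<a_{\rm des}$ exactly when $\beta_{\rm iid}<s\gamma/d$. This rearranges to the stated lower limit for $\gamma$. At $\gamma=1+k/2$, that inequality reduces to $d<sk$, so the interval is nonempty. ∎
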